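\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact absolute stability conditions for a linear system with clockwise or counterclockwise Duhem hysteresis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the orientation of a hysteresis nonlinearity, with or without a slope bound, guarantees the stability of its feedback interconnection with a stable single-input single-output linear plant.

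A plant of relative degree at least two is absolutely stable for all monotone clockwise scalar Duhem operators if and only if it is negative imaginary and stable with every nonnegative constant gain. The anhysteresis curves of these operators need not be monotone. If only the negative imaginary property fails, a smooth operator of the class sustains a periodic oscillation. This happens for a mass under any stabilizing PID controller.

For any relative degree, either orientation, slopes in $[0,K]$ and Duhem operators with an internal state, absolute stability under square integrable disturbances is equivalent to the existence of a homogeneous Lyapunov function. In the counterclockwise case the storage function is assumed to satisfy a sector-type bound.

Finally, let a minimum phase plant of relative degree two miss the negative imaginary property by $\delta$, at one nondegenerate frequency where its response is positive. Its slope margin for the clockwise operators with an internal state is then of order $\delta^{-5/2}$. The Barabanov--Yakubovich criterion certifies at most order $\delta^{-1}$.
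\end{abstract}

\section{Introduction}

Friction joints, elastoplastic members and piezoelectric actuators trace loops whose shape is hard to identify. Two coarse features are usually known: the output $y$ moves in the same direction as the input $u$, and the loops are traversed in a definite sense. Clockwise (CW) and counterclockwise (CCW) dynamics \cite{Angeli} are expressed by the respective dissipation inequalities
\begin{equation}\label{diss}
\dot H\le y\dot u\qquad\text{and}\qquad \dot H\le u\dot y,
\end{equation}
where $H\ge0$ is a storage function. For classes of Duhem operators, such functions were constructed in \cite{JOA,OAJ}.

Ouyang and Jayawardhana \cite{OJ} used them to obtain stability conditions for four interconnections of a linear plant and a Duhem operator, and to design controllers without an accurate hysteresis model. Friction corresponds to a CW operator in negative feedback. For this case they require a strict form of the negative imaginary (NI) property \cite{PL}, that is, of $\im G(i\omega)\le0$ for $\omega>0$, where $G$ is the transfer function of the plant. An older test, due to Yakubovich \cite{Yak} and to Barabanov and Yakubovich \cite{BY}, also uses a slope bound $K$. It asks for $\lambda>0$ with
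\begin{equation}\label{BY}
\inf_{\omega>0}\Big[\lambda\Big(\frac1K+\re G(i\omega)\Big)\mp\frac{\im G(i\omega)}{\omega}\Big]>0,
\end{equation}
with the upper sign for CW and the lower sign for CCW operators. Further results are in \cite{PHH,Rud,MM}. All these conditions are sufficient. They leave open whether the restrictions on the plant are imposed by the hysteresis or by the method of proof. Table \ref{tab} summarizes our answers; the operator classes are defined in Section \ref{prelim}.

\begin{table}[h]
\caption{Results for a plant that is stable with every admissible constant gain}\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline
Plant & Duhem operators & Result\\
\hline
any, with $L^2$ disturbances & CW or CCW, internal state ($\cC_K^\pm$) & exact Lyapunov test (Theorem \ref{thmA})\\
relative degree $\ge2$ & CW, scalar, monotone ($\cD$) & stable if and only if NI (Theorem \ref{thmB})\\
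relative degree $2$, nearly NI & CW, internal state ($\cC_K^+$) & margin of order $\delta^{-5/2}$ (Theorem \ref{thmC})\\
\hline
\end{tabular}
\end{table}

Our main result is Theorem \ref{thmB}. It concerns mechanical plants, in which the hysteretic force acts on a mass and is driven by its displacement. For these, the idea in \cite{OJ} of opposing CW hysteresis with a CCW plant turns out to be the only possibility. In particular, no design with integral action can be justified by monotonicity and orientation alone (Section \ref{design}).

This does not follow from the converse passivity and NI theorems \cite{CH,KS,KZL}, in which the destabilizing load may be a dynamic linear system. The load needed here behaves like a damped mass: its force falls while the displacement rises. A monotone hysteresis operator can never do that. We let the inertia of the plant produce many very short reversals of the velocity, and the operator resets its force during each of them. The effect resembles dither \cite{ZS}, but the loop generates it by itself. The main difficulty is to fit the whole motion into a single Duhem equation, whose rising branches cannot cross and which must be CW for every input.

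Theorem \ref{thmA} treats a finite slope bound, any relative degree and both orientations. It is a counterpart for oriented hysteresis of the theorem of Molchanov and Pyatnitskiy \cite{MP} on time-varying gains. Its proof combines the available storage of Willems \cite{Wil}, a concatenation argument in the spirit of \cite{MT}, and a construction of Duhem operators with a prescribed motion.

Theorem \ref{thmC} finds the order of the true margin just outside the NI class. It shows that \eqref{BY} is conservative by an unbounded factor already for fourth-order plants. The exponent comes from a balance between the number of reversals and their cost, much as in the variational problems of \cite{Mul}. For memoryless nonlinearities, the exactness of multiplier tests is studied in \cite{KSch,Kha}.

\section{Preliminaries}\label{prelim}

We write $\|\cdot\|$ for the $L^2$ norm and $\hat f$ for the unitary Fourier transform. The symbol $\lesssim$ denotes an inequality up to a constant factor. Transfer functions are identified with the corresponding Fourier multipliers.

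\subsection{Clockwise and counterclockwise dynamics}

Following \cite{OB}, a Duhem operator $\Phi:u\mapsto y$ with internal state $z\in\R^m$ is given by
\begin{equation}\label{duhem}
\dot z=f_1(z,u)\dot u_++f_2(z,u)\dot u_-,\qquad y=h(z,u),
\end{equation}
where $\dot u_+=\max\{\dot u,0\}$ and $\dot u_-=\min\{\dot u,0\}$. We assume that $f_1,f_2,\nabla h$ are locally Lipschitz, and that solutions exist globally for every locally absolutely continuous input. The \emph{slopes} of $\Phi$ are the values of $h_u+h_zf_i$, $i=1,2$. We call $\Phi$ \emph{scalar} if $z=y$. This is the model of \cite{OJ}, and its slopes are $f_1,f_2$. A CW or CCW \emph{storage function} is a function $H(z,u)\ge0$ that satisfies the corresponding inequality in \eqref{diss}, in integrated form, along all solutions.

\begin{definition}
The class $\cC_K^+$ consists of the operators \eqref{duhem} that have slopes in $[0,K]$ and a CW storage function. The class $\cC_K^-$ consists of the operators $u\mapsto Ku-\Phi(u)$ with $\Phi\in\cC_K^+$. The class $\cD$ consists of the scalar operators in $\bigcup_{K>0}\cC_K^+$ with $f_1,f_2\in C^1$.
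\end{definition}

\begin{lemma}\label{lower}
Every CW storage function of an operator in $\cC_K^+$ satisfies $H\ge y^2/(2K)$. An operator with slopes in $[0,K]$ lies in $\cC_K^-$ if and only if it has a CCW storage function with $H\ge uy-Ku^2/2$, and then $H\ge y^2/(2K)$.
\end{lemma}

\begin{proof}
If $y>0$, lower the input by $y/K$. After a decrease $s$ the output is at least $y-Ks$, so $\int y\dot u\le-y^2/(2K)$. Since the final storage is nonnegative, the first claim follows. The case $y<0$ is symmetric.

Next, $\tilde H$ satisfies the CW inequality for the output $Ku-y$ exactly when $H=\tilde H+uy-Ku^2/2$ satisfies the CCW inequality for $y$. Moreover, $\tilde H\ge(Ku-y)^2/(2K)$ is the same as $H\ge y^2/(2K)$.
\end{proof}

The bound $H\ge uy-Ku^2/2$ is the one derived in \cite{OJ} when the anhysteresis function lies in the sector $[0,K]$.

\subsection{The feedback interconnection}

We consider
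\begin{equation}\label{loop}
\dot x=Ax-By+d,\qquad u=Cx,\qquad y=\Phi(u),
\end{equation}
with $x(t)\in\R^n$ and a disturbance $d$. Throughout, $(A,B,C)$ is minimal and $A$ is Hurwitz. Put
\[
G(s)=C(sI-A)^{-1}B,\quad g=G(0),\quad A_k=A-kBC,\quad v=Ax-By,\quad e=CA^{-1}v=u+gy .
\]
For $d=0$, the equilibria are the states with $v=0$. If $\Phi$ has slopes in $[0,K]$, then $\dot y=k(t)\dot u$ with a measurable $k(t)\in[0,K]$. Hence solutions are global and satisfy
\begin{equation}\label{rates}
\dot v=A_k(v+d),\qquad \dot u=C(v+d),\qquad y\dot u=\frac{\mathrm d}{\mathrm dt}\Big(yu+\frac g2y^2\Big)-e\dot y .
\end{equation}

\begin{definition}
The plant is \emph{absolutely stable} for a class of operators if, for $d=0$, for every $\Phi$ in the class and for every initial state, $(x,y)$ is bounded and $v(t)\to0$. It is \emph{robustly absolutely stable} if this holds for every $d\in L^2$.
\end{definition}

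Positive feedback is covered by changing the sign of $B$. A direct term $u=Cx-Dy$ with $1+KD>0$ is removed by taking $u+Dy$ as the input of the operator, $(z,u)$ as its state and $H+Dy^2/2$ as its storage. By Lemma \ref{lower}, this maps $\cC_K^\pm$ to $\cC_{K/(1+KD)}^\pm$, and $-D$ gives the inverse transformation.

\section{Duhem hysteresis operators with a prescribed motion}

In the converse results we first construct a motion of the plant, and then an operator that reproduces it. This section provides the second step.

\subsection{Scalar operators}

Fix $K>0$ and use the coordinates $(w,y)$, where $w=u-y/K$. A vertical line in these coordinates is a linear spring of stiffness $K$. A \emph{branch} is a curve $w=\Psi(y)$, with $y$ in a compact interval, where $\Psi$ is smooth, nondecreasing and constant near the endpoints. Along a branch, $y$ is a smooth function of $u$ with slope in $(0,K]$. The \emph{slip set} of a branch is the closure of its part where $\Psi'>0$.

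\begin{lemma}\label{scalar}
Consider two finite families of branches, called rising and falling, such that the branches within each family are pairwise disjoint. Let $\sigma:\R\to\R$ be continuous with compact support. Suppose that the rising slip sets lie in $\{y>\sigma(w)\}$ and the falling slip sets lie in $\{y<\sigma(w)\}$.

Then there is $\Phi\in\cD$, with smooth $f_1,f_2$ bounded between positive constants, that follows the rising branches when $u$ increases and the falling branches when $u$ decreases.
\end{lemma}

\begin{proof}
For each rising branch choose a smooth $\chi(w,y)\ge0$ that equals $1$ on its slip set. Choose it with compact support contained in $\{y>\sigma(w)\}$ and disjoint from the other rising branches. Extend $\Psi'$ by zero, and let $\alpha_1$ be the sum of the functions $\chi(w,y)\Psi'(y)$. Then $\alpha_1=\Psi'$ on each rising branch. Define $\alpha_2$ in the same way from the falling branches, and put $f_i=(1/K+\alpha_i)^{-1}$.

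Along any solution, $\dot w=\alpha_1\dot y$ when $\dot u\ge0$, and $\dot w=\alpha_2\dot y$ when $\dot u\le0$. Hence the branches are followed, and $(y-\sigma(w))\dot w\ge0$. The nonnegative function
\[
H=\frac{y^2}{2K}+\int_{-\infty}^w\sigma+\int_\R|\sigma|
\]
therefore satisfies $\dot H=y\dot u-(y-\sigma(w))\dot w\le y\dot u$.
\end{proof}

\subsection{Operators with an internal state}

A continuous pair $(u,y)$ on $[0,\infty)$ is a \emph{$K$-regular motion} if $u$ has infinite total variation and there are times $0=t_0<t_1<\cdots\to\infty$ with the following properties. Both signals are smooth on each $[t_j,t_{j+1}]$. In the interior of this interval, $\dot u\ne0$ and $0\le\dot y/\dot u\le K$. For $t$ near each $t_j$, the point $(u,y)$ stays on one straight line.

\begin{lemma}\label{internal}
Let $(u,y)$ be a $K$-regular motion, and suppose that $\int_0^ty\dot u-y(t)^2/(2K)\ge-M$ for all $t$. Then $(u,y)$ is produced by an operator in $\cC_K^+$ with smooth data and a one-dimensional state.
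\end{lemma}

\begin{proof}
On $[t_j,t_{j+1}]$ we have $y=\phi_j(u)$, where $\phi_j$ is smooth, and affine near the ends of the stroke. Extend $\phi_j$ smoothly to $\R$ with slope in $[0,K]$: first affinely, and then with slope $K$ outside a small neighborhood of the stroke. Let $H_j$ be the primitive of $\phi_j$ with $H_j(u(t))=\int_0^ty\dot u$ on $[t_j,t_{j+1}]$. The function $H_j-\phi_j^2/(2K)$ is locally constant where $\phi_j'\equiv K$. So $H_j\ge-M-1$ on $\R$ if the neighborhood is small.

Put $z(t)=\int_0^t|\dot u|$ and $z_j=z(t_j)$. For $j\ge1$, choose $\rho_j>0$ such that the intervals $Z_j=[z_j-\rho_j,z_j+\rho_j]$ are disjoint and $\phi_{j-1}=\phi_j$ for $|u-u(t_j)|\le2\rho_j$. Then also $H_{j-1}=H_j$ there. Let $(\chi_j)_{j\ge0}$ be a smooth partition of unity on $\R$ in which the weight passes from $\chi_{j-1}$ to $\chi_j$ inside $Z_j$, and which is locally constant elsewhere. The closed sets
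\[
\{(z(t),u(t)):t\ge0\}\qquad\text{and}\qquad\bigcup_{j\ge1}Z_j\times\{|u-u(t_j)|\ge2\rho_j\}
\]
are disjoint. Let $\psi:\R^2\to[0,1]$ be smooth, equal to $1$ on the first set and to $0$ on the second. Define
\[
\dot z=\psi(z,u)|\dot u|,\qquad h=\sum_j\chi_j(z)\phi_j(u),\qquad H=M+1+\sum_j\chi_j(z)H_j(u).
\]
This operator produces $(u,y)$ from $z(0)=0$. Since $\psi h_z=\psi H_z=0$ everywhere, its slopes are $h_u\in[0,K]$, and $\dot H=y\dot u$ for every input. Finally, $H\ge0$.
\end{proof}

\section{Linear system with slope-restricted CW or CCW Duhem hysteresis}

Both classes $\cC_K^\pm$ contain the gains $y=ku$, $0\le k\le K$. It is therefore necessary for absolute stability that
\begin{equation}\label{hur}
A_k\ \text{is Hurwitz for all }k\in[0,K],
\end{equation}
and we assume this in the present section. Since $\det A_k=(1+kg)\det A$, we have $1+kg>0$. With the increasing function $\kappa(k)=k/(1+kg)$,
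\begin{equation}\label{inv}
A_k^{-1}=A^{-1}+\kappa(k)A^{-1}BCA^{-1},\qquad CA^{-1}A_k=(1+kg)C .
\end{equation}
The criterion asks for $V\in C^1(\R^n)$, with $V(\theta v)=\theta^2V(v)$ for all $\theta\in\R$, such that
\begin{equation}\label{cert}
\nabla V(v)A_kv<\pm\,k\,(CA^{-1}v)(Cv)\qquad\text{for all }v\ne0\text{ and }k\in\{0,K\}.
\end{equation}

A \emph{cycle} is a pair $(v,k)$ on an interval $[0,T]$, where $v$ is absolutely continuous, $\dot v\in L^2$, $v(0)=v(T)=0$, and $k(t)\in[0,K]$ is measurable. Its disturbance and its \emph{work} are
\[
d=A_k^{-1}\dot v-v,\qquad J=-\int_0^T\kappa(k)\,e\dot e\dd t,\qquad\text{where }e=CA^{-1}v .
\]
By \eqref{inv}, the equations $\dot y=\kappa(k)\dot e$ and $x=A^{-1}(v+By)$ define a motion of the plant with this disturbance and with $\dot y=k\dot u$. When convenient, we extend $v$ and $k$ by zero to $\R$.

\begin{lemma}\label{cycles}
If there is $\gamma$ such that $J\le\gamma\|d\|^2$ for all cycles, then \eqref{cert} with the plus sign has a solution $V$.
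\end{lemma}

\begin{proof}
We first show that all cycles satisfy
\begin{equation}\label{obs}
\|v\|^2\lesssim\int|e\dot e|+\|d\|^2 .
\end{equation}
It suffices to prove this on $[0,1]$ for all solutions of $\dot v=A_k(v+d)$. If it fails, there is a sequence of solutions with $\|v\|=1$ along which the right side tends to $0$. Along a subsequence, $v$ converges uniformly and $k$ converges weakly$^*$. The limit satisfies $\dot v=A_kv$ and $\|v\|=1$, and $e$ is constant because $e^2$ has zero variation. Then $\dot e=(1+kg)Cv$ gives $Cv=0$, and so $\dot v=Av$. This contradicts observability.

Given a cycle, let $k^*=K$ where $e\dot e<0$ and $k^*=0$ elsewhere. For $0<\theta<1$, define $k'$ by $\kappa(k')=(1-\theta)\kappa(k)+\theta\kappa(k^*)$. Since $\int e\dot e=0$, the cycle $(v,k')$ has work $(1-\theta)J+\frac12\theta\kappa(K)\int|e\dot e|$. By \eqref{inv}, its disturbance has norm $\lesssim\|d\|+\theta\|v\|$. Apply the hypothesis to this cycle, use \eqref{obs}, and take $\theta$ small. We obtain $\alpha,\gamma'>0$ with
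\begin{equation}\label{strict}
J+\alpha\|v\|^2\le\gamma'\|d\|^2\qquad\text{for all cycles.}
\end{equation}

Let $S(v_0)$ be the supremum of $\int(-\kappa(k)e\dot e+\alpha|v|^2-\gamma'|d|^2)$ over all pairs $(v,k)$, of any duration, in which $v$ goes from $v_0$ to $0$. Prefixing a fixed path from $0$ to $v_0$ and using \eqref{strict} shows that $S$ is finite. It is homogeneous of degree two. The integral along any path from $v_0$ to $v_1$ is at most $S(v_0)-S(v_1)$.

Applied to segments traversed at unit speed, this shows that $S$ is locally Lipschitz. Applied to solutions of $\dot v=A_kv$ with constant $k$, it gives
\[
\nabla S(v)A_kv\le k\,e\,Cv-\alpha|v|^2
\]
wherever $S$ is differentiable. Put $V(v)=\int S(Nv)\varphi(N)\dd N$, where $\varphi$ is a smooth probability density on the $n\times n$ matrices, supported near $I$. Then $V$ is homogeneous of degree two and smooth away from $0$, hence $C^1$. Since $NA_kv=A_kNv+O(|N-I||v|)$, it satisfies \eqref{cert} when the support of $\varphi$ is small.
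\end{proof}

\begin{theorem}\label{thmA}
Assume \eqref{hur} and fix a sign. The plant is robustly absolutely stable for $\cC_K^\pm$ if and only if \eqref{cert} with that sign has a solution $V$.

If there is no solution, then for every $\varepsilon>0$ there are $\Phi\in\cC_K^\pm$, with smooth data and a one-dimensional state, and a disturbance with $\|d\|\le\varepsilon$, such that a solution starting from $x=0$, $y=0$ has $(x,y)$ unbounded.
\end{theorem}

\begin{proof}
Replacing $y$ by $Ku-y$ exchanges the two classes. It replaces $(A,B,k)$ by $(A_K,-B,K-k)$ and leaves $v$ unchanged. By \eqref{inv}, $V$ solves \eqref{cert} with the minus sign exactly when $V+\kappa(K)e^2/2$ solves it with the plus sign for the new plant. So we treat only the plus sign.

\emph{Sufficiency.} Let $H_{cl}=V(v)+H-yu-gy^2/2$. The inequality \eqref{cert} is affine in $k$ and homogeneous in $v$. Together with \eqref{rates}, it therefore gives $\alpha,\gamma>0$ with
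\[
H_{cl}(t)+\alpha\int_0^t|v|^2\le H_{cl}(0)+\gamma\int_0^t|d|^2 .
\]
By Lemma \ref{lower} and $u=e-gy$,
\[
H_{cl}\ge V_1(v)+\frac{(y-\kappa(K)e)^2}{2\kappa(K)},\qquad\text{where } V_1=V-\frac{\kappa(K)}2e^2 .
\]
By \eqref{inv} and \eqref{cert}, $\nabla V_1(v)A_Kv<0$ for $v\neq0$. As $A_K$ is Hurwitz, $V_1$ is positive definite. Hence $v$, $y$ and $x$ are bounded. Moreover $v,\dot v\in L^2$, so $v(t)\to0$.

\emph{Necessity.} Suppose that \eqref{cert} has no solution. By Lemma \ref{cycles} and scaling, there are cycles with arbitrarily large work and arbitrarily small $\|d\|$.

There are also cycles with arbitrarily large $\max|v|$ and arbitrarily small $\|d\|$. Suppose instead that $\max|v|\lesssim\|d\|$ for all cycles. Divide $\R$ into intervals $I$ of length $L$. For each of them take a cutoff $\chi$ that equals $1$ on $I$, is supported in the tripled interval $I'$, and has $|\dot\chi|\le1/L$. The cycle $(\chi v,k)$ has disturbance $\chi d+\dot\chi A_k^{-1}v$, so
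\[
\int_I|v|^2\lesssim L\int_{I'}|d|^2+L^{-1}\int_{I'}|v|^2 .
\]
Summing, with $L$ large, gives $\|v\|\lesssim\|d\|$. Then $J\lesssim\|d\|^2$, a contradiction.

By approximation, we may take cycles of both kinds with $v$ polynomial, $e\not\equiv0$, and $k$ smooth and equal to $K$ near $0$, $T$ and the zeros of $\dot e$. Call such a cycle $(v,k)$, followed by $(-v,k)$, a \emph{round trip}. It leads from $x=0$, $y=0$ back to $x=0$, $y=0$, and by \eqref{rates} it has $\int y\dot u=2J$.

For $j\ge1$, choose a round trip $R_j$ with $\max|v|\ge j$. Let $M_j$ bound $|\int_0^ty\dot u|+y^2/(2K)$ on it. Choose also a round trip $Q_j$ with $\int y\dot u\ge M_j$. Both can be taken with $\|d\|^2\le2^{-j-1}\varepsilon^2$. Replace $Q_j$ by $N$ copies of itself, each scaled by $N^{-1/2}$. This preserves the total work and $\|d\|$. For large $N$ it also ensures that $\int_0^ty\dot u-y^2/(2K)\ge-1$ within each copy.

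Now concatenate $Q_1,R_1,Q_2,R_2,\dots$. The resulting motion has $\|d\|\le\varepsilon$ and satisfies $\int_0^ty\dot u-y^2/(2K)\ge-1$ at all times. Since $v$ is unbounded, the motion lasts for an infinite time, by \eqref{rates}. Since $A$ is Hurwitz, $y$ is unbounded as well, so $u$ has infinite variation. The motion is thus $K$-regular, and Lemma \ref{internal} provides $\Phi$.
\end{proof}

The criterion can be tested by linear matrix inequalities. Approximating $V$ in $C^1$ on the unit sphere, we may take $V=Q(v)/|v|^{2m-2}$, where $Q$ is a form of degree $2m$. Then \eqref{cert} says that two forms, affine in the coefficients of $Q$, are positive definite. A positive definite form becomes a sum of squares after multiplication by a large power of $|v|^2$ \cite{Rez}. So one member of a sequence of semidefinite programs is feasible whenever the plant is robustly absolutely stable.

The test \eqref{BY} is a special case, as we now verify. For a cycle, put $q=\dot y$. Then $\dot v=Av+Ad-Bq$, and $CA^{-1}(sI-A)^{-1}B=(G(s)-g)/s$. Hence
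\begin{equation}\label{parseval}
\dot u=-Gq+d_1,\qquad J=\int_\R\frac{\im G(i\omega)}\omega|\hat q|^2\dd\omega+\int d_2q,\qquad\|d_1\|+\|d_2\|\lesssim\|d\|.
\end{equation}
Add the nonnegative term $\lambda\int q(\dot u-q/K)$ to $J$. If \eqref{BY} holds with the upper sign, we get $J\le-\alpha\|q\|^2+O(\|d\|\|q\|)$ for some $\alpha>0$, and Lemma \ref{cycles} applies.

The next consequence says that, for a given plant, at most one of the two orientations gives any advantage over an arbitrary time-varying gain.

\begin{corollary}
Under \eqref{hur}, the plant is robustly absolutely stable for both $\cC_K^+$ and $\cC_K^-$ if and only if $\dot v=A_{k(t)}v$ is exponentially stable, uniformly over all measurable $k(t)\in[0,K]$.
\end{corollary}

\begin{proof}
The sum of the two solutions of \eqref{cert} decreases strictly along every $A_k$, and it is positive definite because $A$ is Hurwitz. Conversely, uniform exponential stability gives $\|v\|\lesssim\|d\|$ on cycles. So Lemma \ref{cycles} applies both to the plant and to its transform under $y\mapsto Ku-y$.
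\end{proof}

\section{Mechanical system with CW Duhem hysteresis}

\subsection{No common slope bound}

When $CB=0$ and no slope bound is known, the exact condition becomes explicit. Its necessity needs neither a disturbance nor an internal state.

\begin{theorem}\label{thmB}
Let $(A,B,C)$ be minimal, with $A$ Hurwitz and $CB=0$. The following are equivalent.
\begin{enumerate}
\item[(a)] The plant is absolutely stable for $\cD$.
\item[(b)] The plant is robustly absolutely stable for $\cC_K^+$, for every $K>0$.
\item[(c)] $A_k$ is Hurwitz for all $k\ge0$, and $\im G(i\omega)\le0$ for all $\omega>0$.
\end{enumerate}
Moreover, suppose that $CAB>0$ and $\im G(i\omega_0)>0$ for some $\omega_0>0$. Then there is $\Phi\in\cD$, with smooth $f_1,f_2$ bounded between positive constants, for which \eqref{loop} with $d=0$ has a nonconstant periodic solution.
\end{theorem}

\begin{proof}
Assume (c). The functions $-\im G(i\omega)/\omega\ge0$ and $1/K+\re G(i\omega)$ are continuous on $[0,\infty]$. Where the first vanishes, $G(i\omega)$ is real. It is then nonnegative, because $1+kG(i\omega)\ne0$ for all $k\ge0$, so the second function is positive there. By compactness, \eqref{BY} holds with the upper sign for small $\lambda$. This gives (b), which clearly implies (a).

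Assume (a). The operators with $f_1=f_2=k>0$ belong to $\cD$, so every $A_k$ is Hurwitz. As $CB=0$, the asymptotes of the root locus force $CAB>0$. Thus (c) will follow from the last assertion, which we now prove.

Moving $\omega_0$ slightly, we may assume that $G$ has no zero at an odd multiple of $i\omega_0$. Rescaling time and $y$, we may assume that $\omega_0=1$ and $CAB=1$. Write
\[
1/G(s)=s^2+cs+R(s),\qquad 1/G(i)=a-ib,
\]
where $R$ is proper and $b>0$.

\emph{Step 1: a reference motion with impacts.}
Call $f$ antiperiodic if $f(t+\pi)=-f(t)$. On such functions, $R$ is a constant plus a convolution with a square integrable kernel. It is therefore bounded in the supremum norm.

Let $M=|1/G(i)|+2$, $\ell=\pi/N$ and $\mu>0$. Let $\chi$ be a smooth even cutoff with values in $[0,1]$, equal to $1$ near $0$ and supported in $(-\ell/2,\ell/2)$. Define continuous antiperiodic functions $r$ and $\rho$ by
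\begin{align*}
\dot r(t)&=\tfrac M2(t-j\ell)(t-(j+1)\ell)&&\text{for }j\ell\le t\le(j+1)\ell,\ 0\le j<N,\\
\rho(t)&=\chi(t)\big(\tfrac\mu2t|t|-\mu^2|t|\big)&&\text{for }|t|\le\pi/2 .
\end{align*}
The function $r$ is even. We call the intervals $[j\ell,(j+1)\ell]$ \emph{cells}. Put
\[
\bar u=\cos t+r+\rho,\qquad \bar y=-(\ddot{\bar u}+c\dot{\bar u}+R\bar u),
\]
with the derivatives taken cell by cell. Both functions are smooth on each closed cell, but $\bar y$ may jump between cells. We claim that if $N$ is large, and then $\mu$ is small, we have
\begin{equation}\label{ref}
\begin{gathered}
\dot{\bar u}\le-\mu^2-\tfrac12\min\{t,\pi-t\}\quad\text{and}\quad\dot{\bar y}\le-1\quad\text{on the cells of }(0,\pi),\\
\bar y(-t)-\bar y(t)\ge bt+\mu\quad\text{on }(0,\pi/2].
\end{gathered}
\end{equation}

The first bound follows from $\dot r\le0$ and $\dot\rho=-\mu^2+O(\mu\min\{t,\pi-t\})$. For the second, note that $\cos t$ contributes $-a\cos t-b\sin t$ to $\bar y$. The terms $r$ and $\rho$ contribute $-M+O(\ell)$ and $O(\mu)$ to $\dot{\bar y}$.

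In the third bound, $\cos t$ contributes $2b\sin t\ge4bt/\pi$. The term $r$ contributes $O(\ell t)$, because $\ddot r$ is even and $c\dot r+Rr$ has Lipschitz constant $O(\ell)$. The contribution of $\rho$ has Lipschitz constant $O(\mu)$ and equals $2\mu-2c\mu^2$ at $t=0+$. The constants in the $O(\mu)$ terms may depend on $N$. This proves \eqref{ref}.

Let $\nu_0<\dots<\nu_N$ be the values of $\bar u$ at the multiples of $\ell$. We call them \emph{nodes}. Over each interval $[\nu_j,\nu_{j+1}]$, the motion traces a graph $y=\phi_j^+(u)$ when $\bar u$ rises and a graph $y=\phi_j^-(u)$ when it falls. By \eqref{ref}, these functions are smooth with positive derivatives. Moreover,
\begin{equation}\label{gap}
\phi_j^+>\phi_j^-\qquad\text{on }[\nu_j,\nu_{j+1}].
\end{equation}
By antiperiodicity, it is enough to check \eqref{gap} at the points $\bar u(t)$ with $0\le t\le\pi/2$. For $t\ge\ell/2$ we have $\bar u(-t)=\bar u(t)$, and \eqref{ref} applies directly. For $t<\ell/2$, define $t'\in[0,\ell/2]$ by $\bar u(-t')=\bar u(t)$. The speed bound gives $|t'^2-t^2|/4\le|\bar u(t)-\bar u(-t)|\le\mu t^2$, so $|t'-t|\le4\mu t$. Hence $\bar y(-t')-\bar y(t)\ge bt+\mu-O(\mu t)\ge\mu$.

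We now fix $N$ and $\mu$. Each interior node $\nu_j$ is crossed with the same speed $P_j>0$ in both directions. At $\nu_0$ and $\nu_N$ the velocity $\pm\mu^2$ is reversed. Let $\bar x$ be the antiperiodic response of the plant to $\bar y$ together with the impulses that cause these two reversals. Then $C\bar x=\bar u$, and $\bar x-B\dot{\bar u}$ is continuous.

\emph{Step 2: a gate.}
We will replace each jump of $\bar y$ at an interior node by one fast oscillation. Its model is $U''=-Y$ with $U=W+Y$, where $(W,Y)$ follows given curves. Along this system, $E=\frac12(U'^2+Y^2)$ satisfies $\mathrm dE=-Y\,\mathrm dW$.

For $0<\eta<1/4$, put $Z=\sqrt{1-\eta}$, so that $3/4<Z<1-\eta/2$. Define three smooth curves, on each of which $W$ is a nondecreasing function of $Y$.
\begin{itemize}
\item $\Gamma_1$ rises from $(-3\eta,0)$ to $(2\eta,1)$. On it, $W$ changes only for $Y\in[1-\eta/3,1-\eta/4]$.
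\item $\Gamma_2$ falls from $(2\eta,1)$ to $(\eta,-Z)$. On it, $W$ changes only for $Y\in[-3/4,-1/4]$, and $\mathrm dW/\mathrm dY$ is symmetric about $Y=-1/2$.
\item $\Gamma_3$ rises vertically from $(\eta,-Z)$ to $(\eta,0)$.
\end{itemize}
Enter $\Gamma_1$ with the speed $P$ given by $P^2=1+2\int_{\Gamma_1}Y\dd W=1+O(\eta)$. The velocity first vanishes at the end of $\Gamma_1$. Along $\Gamma_2$ the energy drops by $\eta/2$, so the velocity next vanishes at the end of $\Gamma_2$. The motion then leaves $\Gamma_3$ with speed $Z=1+O(\eta)$. Both turning points lie on vertical pieces and have $U''\ne0$.

For the passage in the opposite direction we use the reflections $-\Gamma_1,-\Gamma_2,-\Gamma_3$ in the origin. The rising curves of the two passages are then $\Gamma_1$, $-\Gamma_2$ and $\Gamma_3$. The key property is that the sets
\begin{equation}\label{sep}
\Gamma_1\cup\{Y=0,\ W\le-3\eta\},\qquad-\Gamma_2,\qquad\Gamma_3\cup\{Y=0,\ W\ge\eta\}
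\end{equation}
are at positive distance from each other. Indeed, $-\Gamma_2$ lies in $[-2\eta,-\eta]\times[-1,Z]$, while $\Gamma_1$ leaves the line $W=-3\eta$ only above the height $1-\eta/3>Z$. By reflection, the same holds for the falling curves.

\emph{Step 3: passing the nodes.}
Let $\tau>0$ be small and $K=\tau^{-2}$. At each interior node we install the six curves of Step 2 by
\[
w=\nu_j+\tau\lambda_jW,\qquad y=\lambda_jY/\tau,\qquad\lambda_j=P_j/P,
\]
so that $u=\nu_j+\tau\lambda_jU$. One scale $\lambda_j$ serves both directions, because the two crossing speeds agree. At the end nodes we install the vertical lines $w=\nu_0+\tau$ and $w=\nu_N-\tau$.

On the graphs of $\phi_j^\pm$ we have $w=u+O(\tau^2)$, and $w$ increases with $y$. The vertical lines on which a passage leaves one node and enters the next lie inside $(\nu_j,\nu_{j+1})$, at distances of order $\tau$ from its ends. So each graph crosses its two lines. We keep the part between them and call it a \emph{slab}. We round its two corners monotonically within a $y$-distance $\tau^2$.

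Consider the plant following these curves, with the vertical pieces prolonged as needed. It changes from one curve of a gate to the next when $\dot u$ vanishes. Put $\xi=x-B\dot u$. Since $CB=0$ and $CAB=1$,
\[
\ddot u=CA^2x-y,\qquad\dot\xi=(A-BCA^2)x .
\]
In the fast time $t/\tau$, this is a regular $O(\tau)$ perturbation of $U''=-Y$, $\xi'=0$.

Suppose that the motion reaches an interior node with the reference state, up to an error $o(1)$ as $\tau\to0$. The turning points of Step 2 are nondegenerate, so continuous dependence shows that the motion passes the gate. Its scaled turning points converge to those of Step 2. It leaves with $\xi$ changed by $o(1)$ and $\dot u$ multiplied by $Z/P+o(1)$. At an end node the limit is half a harmonic oscillation, which reverses $\dot u$ and preserves $\xi$, as the reference motion does. In both cases, the state on leaving the node is within $O(\eta)+o(1)$ of the reference state.

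\emph{Step 4: closing the orbit.}
In the interior of each of the $2N$ cells of one period, fix an interval $[s',s'']$. Start from $\bar x(s'')$ in one cell. Follow the slab, on which the motion is the reference motion up to the rounded corner, and pass the node. Then follow the next slab, say $y=\phi(u)$, until $u=\bar u(s')$, where $s'$ now refers to the next cell. By Step 3, and since $|\dot{\bar u}|\ge\mu^2$, the state there is $\bar x(s')+\epsilon$ with $\epsilon=O(\eta)+o(1)$.

We remove this error exactly. Reset the clock to $s'$, and let $\tilde y$ be the force obtained by continuing along $y=\phi(u)$. Let $\theta$ be a smooth cutoff, equal to $1$ near $s'$ and to $0$ near $s''$. By controllability, there are $\zeta_1,\dots,\zeta_n\in C_c^\infty(s',s'')$ whose responses at time $s''$ form a basis of $\R^n$. Apply the force
\[
y=\theta\tilde y+(1-\theta)\bar y+\sum_ic_i\zeta_i ,
\]
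with $c_i=O(|\epsilon|)$ chosen so that $x(s'')=\bar x(s'')$.

The resulting pair $(u,y)$ is within $O(|\epsilon|)$ of $(\bar u,\bar y)$ in $C^1$, and near both endpoints it lies on the graph of $\phi$. It therefore traces the graph of a smooth function that is $C^1$-close to $\phi$ and agrees with $\phi$ near the ends. We replace this part of the slab by the new graph.

Choose $\eta$ small, and then $\tau$ small. The modified slabs then still have slopes in $(0,K)$, and by \eqref{gap} they stay uniformly on their own sides of $\frac12(\phi_j^++\phi_j^-)$. Doing this in every cell gives a nonconstant periodic motion of the plant.

\emph{Step 5: the operator.}
Each monotone stroke of this motion traces a branch. It is either a copy of $\pm\Gamma_2$, or a slab together with the two pieces attached to its ends. In the coordinates of a gate, the slabs lie within $O(\tau)$ of the half-lines in \eqref{sep} and of their reflections. Hence, for small $\tau$, the rising branches are pairwise disjoint, and so are the falling ones.

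The $w$-ranges of the two slabs over $[\nu_j,\nu_{j+1}]$ lie in a compact subinterval of $(\nu_j,\nu_{j+1})$. On it, put $\sigma=\frac12(\phi_j^++\phi_j^-)$. Extend $\sigma$ to a continuous function with compact support, bounded independently of $\tau$. The rising slabs lie above the graph of $\sigma$ and the falling slabs lie below it. All other slip sets have $|y|\ge\min_j\lambda_j/(4\tau)$, with $y>0$ on rising branches and $y<0$ on falling ones. For small $\tau$, Lemma \ref{scalar} therefore gives the required $\Phi\in\cD$.
\end{proof}

The operator just constructed has $f_1\le f_2$ above the curve $y=\sigma(w)$ and $f_1\ge f_2$ below it. This is a non-strict form of the sign pattern used in \cite{OAJ,OJ}. The curve is in general not increasing, so we do not claim necessity for the subclass with an increasing anhysteresis function.

The hypothesis $CB=0$ cannot be dropped. The plant $G=s/(s^2+s+1)$ is not NI, yet it satisfies \eqref{hur} and \eqref{BY} for every $K$.

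\subsection{The margin of a nearly negative imaginary plant}

By Theorem \ref{thmB}, a mechanical plant that is not NI has a finite slope margin. We now determine its order when a plant on the boundary of the NI class loses a small amount $\delta$ of viscous damping.

\begin{theorem}\label{thmC}
Let $G_0$ have relative degree two, a positive high-frequency gain, and all poles and zeros in the open left half-plane. Suppose that its damping
\[
\beta(\omega)=\omega^{-1}\im\big(1/G_0(i\omega)\big)
\]
is positive on $[0,\infty]$ except at one point $\omega_0\in(0,\infty)$, and that $\beta(\omega_0)=0$, $\beta''(\omega_0)>0$ and $G_0(i\omega_0)>0$. Define $G_\delta$ by $1/G_\delta=1/G_0-\delta s$. Then there are $c_1,c_2,c_3>0$ such that the following holds for all small $\delta>0$.
\begin{enumerate}
\item[(a)] The plant $G_\delta$ is stable with every constant gain $k\ge0$. It is robustly absolutely stable for $\cC_K^+$ if $K\le c_1\delta^{-5/2}$.
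\item[(b)] If $K\ge c_2\delta^{-5/2}$, then some $\Phi\in\cC_K^+$ gives a nonconstant periodic solution with $d=0$.
\item[(c)] The test \eqref{BY} with the upper sign fails if $K\ge c_3\delta^{-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
After rescaling, $\omega_0=1$ and $1/G_\delta=s^2+c_\delta s+R(s)$, where $c_\delta=c_0-\delta$ and $R$ is bounded on the imaginary axis. Put $a=1/G_0(i)>0$. The implied constants below do not depend on $\delta$ or $K$.

\emph{Part (a).} For small $\delta$, $G_\delta$ is stable. The number $1/G_\delta(i\omega)$ is real only if $\omega=0$ or $\beta(\omega)=\delta$, and it is then positive. So no closed-loop pole crosses the imaginary axis as $k$ increases, and \eqref{hur} holds for every $K$.

We may assume that $K\ge1$. Take a cycle and put $p=-G_\delta q$, in the notation of \eqref{parseval}. Split $p=p_0+r$, where
\[
\hat p_0=\frac2{\omega^2+1}\,\hat p,\qquad\hat r=\frac{\omega^2-1}{\omega^2+1}\,\hat p .
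\]
Then $\|\dot p_0\|\le\|p\|$. We have $\im G_\delta(i\omega)/\omega=(\delta-\beta(\omega))|G_\delta(i\omega)|^2$. The hypothesis gives $\beta(\omega)\ge\alpha(\omega^2-1)^2/(\omega^2+1)^2$ for some $\alpha>0$. Thus \eqref{parseval} yields
\begin{equation}\label{J}
J\le\delta\|p\|^2-\alpha\|r\|^2+O(\|d\|\|q\|).
\end{equation}
The multiplier $(1/G_0(i\omega)-a)/(\omega^2+1)$ is bounded and vanishes at $\omega=\pm1$. Hence $\|G_\delta^{-1}p_0-ap\|\lesssim\|r\|+\delta\|p\|$. The equation $-G_\delta^{-1}p=q=k(p+d_1)$ therefore becomes
\begin{equation}\label{ode}
\ddot r+c_\delta\dot r+(a+k)p=F,\qquad\|F\|\lesssim\|r\|+\delta\|p\|+K\|d\| .
\end{equation}

Let $\tau=\theta K^{-1/2}$ and $\ell=\tau^{1/5}$, where $\theta>0$ is small. We claim that on every interval $I$ of length $\ell$,
\begin{equation}\label{local}
\int_Ip^2\lesssim\ell^{-4}\int_Ir^2+\int_IF^2+\ell^2\int_I\dot p_0^2 ,
\end{equation}
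with a constant independent of small $\theta$. It suffices to bound $\ell m^2$, where $m=\max_I|p_0|$. If $m\le2\int_I|\dot p_0|$, the last term does this. Otherwise we may assume, after a change of sign, that $m/2\le p_0\le m$ on $I$. There are two cases.

Suppose first that $p\ge0$ on $I$. Then \eqref{ode} gives $ap_0\le F-\ddot r-c_\delta\dot r-ar$. Multiply by a fixed nonnegative bump function rescaled to $I$, and integrate by parts. This gives $\ell m\lesssim\int_I|F|+\ell^{-2}\int_I|r|$, and \eqref{local} follows from the Cauchy--Schwarz inequality.

Suppose next that $p(t_0)<0$ for some $t_0\in I$. On a subinterval of length $\tau$ containing $t_0$, we have $m\le2\|r\|_\infty$ and hence $\|p\|_\infty\le3\|r\|_\infty$. With all norms taken on this subinterval, the rescaled Sobolev inequality and \eqref{ode} give
\begin{align*}
\|r\|_\infty+\tau\|\dot r\|_\infty&\lesssim\tau^{-1/2}\|r\|+\tau\|\ddot r\|_{L^1}\\
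&\lesssim\tau^{-1/2}\|r\|+\tau^{3/2}\|F\|+\tau^2\|\dot r\|_\infty+\theta^2\|r\|_\infty .
\end{align*}
For small $\theta$, the last two terms are absorbed by the left side. Since $\ell/\tau=\ell^{-4}$, we again obtain \eqref{local}.

Sum \eqref{local} over a partition of $\R$. For small $\theta$ and $\delta$, the resulting term $(\delta^2+\ell^2)\|p\|^2$ is absorbed by the left side. Fixing $\theta$, we obtain
\[
K^{-2/5}\|p\|^2\lesssim\|r\|^2+K^2\|d\|^2 .
\]
Insert this into \eqref{J}, and use $\|q\|\le K\|p+d_1\|$. If $\delta K^{2/5}$ is small enough, the coefficient of $\|p\|^2$ is negative. Then $J\le\gamma\|d\|^2$ for some $\gamma$ depending on $K$. Lemma \ref{cycles} and Theorem \ref{thmA} give (a).

\emph{Part (b).} Now let $\ell=\pi/N$ and $\tau=\ell^5$, with $N$ large. The force $y_*=-a\cos t-\delta\sin t$ produces $u_*=\cos t$. Put $t_j=(j+\frac12)\ell$ and $P_j=\dot u_*(t_j)$, so that $\ell/\pi\le|P_j|\le1$.

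Let $Y_*$ be a primitive of $y_*$, and let $Y_\ell$ be its piecewise linear interpolant at the points $t_j$. Let $T_j$ be the tent function of height $1$ on $[t_j-\tau,t_j+\tau]$. Let $\varphi$ be a standard mollifier supported in $[-\tau/8,\tau/8]$. Define
\[
Y=\varphi*\Big(Y_\ell+\sum_j2P_jT_j\Big),\qquad y=\dot Y,
\]
and let $u=-G_\delta y$ be the $2\pi$-periodic response. Then $\dot u-\dot u_*=s^2G_\delta(Y_*-Y)$. On periodic functions, $s^2G_\delta-1$ is a convolution with a bounded kernel, and the $L^1$ norm of $Y_*-Y$ over a period is $O(\ell^2)$. Hence, uniformly in $t$,
\begin{equation}\label{vel}
\dot u=\dot u_*-\sum_j2P_j\,\varphi*T_j+O(\ell^2).
\end{equation}

The function $\dot y$ is the mollification of point masses $2P_j/\tau$ at $t_j\pm\tau$ and $-4P_j/\tau+O(\ell)$ at $t_j$. Within $\tau/8$ of $t_j\pm\tau$ we have $\varphi*T_j\le1/4$, so $\dot u/P_j\ge1/4$ by \eqref{vel}. Within $\tau/8$ of $t_j$ we have $\varphi*T_j\ge3/4$, so $\dot u/P_j\le-1/4$. On these intervals, therefore, $0\le\dot y/\dot u\lesssim\tau^{-2}=\ell^{-10}$. Between them $y$ is constant, so $u$ is analytic and nonconstant, and it has finitely many critical points. The motion is thus $K$-regular for every $K$ above a constant multiple of $\ell^{-10}$.

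With norms taken over one period, \eqref{vel} gives $\|\dot u-\dot u_*\|^2\lesssim\ell^4+N\tau\lesssim\ell^4$. Since $\beta$ is bounded and $\beta(1)=0$, Parseval's identity gives
\[
\int_0^{2\pi}y\dot u\ \ge\ \delta\|\dot u\|^2-(\sup\beta)\|\dot u-\dot u_*\|^2\ \ge\ \delta-O(\ell^4).
\]
Choose $N$ so that $\ell^4$ is comparable to $\delta$ and the right side is positive. Then $\int_0^ty\dot u$ is bounded below, and Lemma \ref{internal} applies. As $\ell^{-10}\lesssim\delta^{-5/2}$, this proves (b).

\emph{Part (c).} Dividing \eqref{BY} by $|G_\delta|^2$ gives
\[
\lambda\big(|1/G_\delta(i\omega)|^2/K+\re(1/G_\delta(i\omega))\big)+\beta(\omega)-\delta>0 .
\]
For $K\ge1$, the choice $\omega=1$ yields $\delta\lesssim\lambda$. The choice $\omega^2=K/2$ yields $\lambda(K/4-O(1))\le\sup\beta$. Together they give $K\lesssim\delta^{-1}$.
\end{proof}

\begin{example}
The plant
\[
G_0(s)=\frac{s^2+s+1}{s^4+2s^3+3s^2+3s+2},\qquad\text{that is,}\qquad\frac1{G_0(s)}=s^2+2+\frac{s(s^2+1)}{s^2+s+1},
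\]
is stable by the Routh test. It has $G_0(i)=1$ and $\beta(\omega)=(1-\omega^2)^2/((1-\omega^2)^2+\omega^2)$, so Theorem \ref{thmC} applies. For these fourth-order plants $G_\delta$, the true margin exceeds the one given by \eqref{BY} by a factor of order at least $\delta^{-3/2}$.\hfill$\triangle$
\end{example}

\section{Controller design}\label{design}

Let $G$ now describe a linear plant together with a linear controller, as seen from the hysteresis element. Assume that this linear part is stable.

If a slope bound is known, Theorem \ref{thmA} describes exactly the controllers that give robust absolute stability for $\cC_K^\pm$. Suppose instead that the operator is only known to lie in $\cD$, and that $G$ has relative degree at least two. By Theorem \ref{thmB}, the admissible controllers are then exactly those that make $G$ negative imaginary and stable with every nonnegative constant gain.

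This has a cost. Rejecting constant loads at the hysteresis port requires $G(0)=0$, which is incompatible with the NI property.

\begin{corollary}\label{integral}
If $A$ is Hurwitz, $CB=0$ and $G(0)=0$, then the plant is not absolutely stable for $\cD$. If it is stable with every constant gain $k\ge0$, then some $\Phi\in\cD$ with smooth $f_1,f_2$ gives a nonconstant periodic solution with $d=0$.
\end{corollary}

\begin{proof}
A stable strictly proper $G$ satisfies
\[
G(0)=-\frac2\pi\int_0^\infty\frac{\im G(i\omega)}{\omega}\dd\omega .
\]
Since $G\ne0$, the integrand is not identically zero. Hence it is positive somewhere, and Theorem \ref{thmB} applies. Stability with every gain implies $CAB>0$, as in the proof of that theorem.
\end{proof}

\begin{example}
A mass with friction under PID control obeys
\[
m\ddot u+k_d\dot u+k_pu+k_i\int u\dd t=-\Phi(u).
\]
Here $G(s)=s/(ms^3+k_ds^2+k_ps+k_i)$. Let the parameters be positive with $k_dk_p>mk_i$. Then the loop is stable with every linear spring. With Coulomb friction, its set of equilibria is globally asymptotically stable \cite{Bis}.

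By Corollary \ref{integral}, every such tuning nevertheless has a periodic oscillation for some smooth CW scalar Duhem operator with positive slopes. The force of this operator never drops while the mass keeps moving forward. So the oscillation does not come from a static friction level above the kinetic one, which is the usual explanation of hunting.\hfill$\triangle$
\end{example}

\section{Conclusions}

For stable plants of relative degree at least two, stability against all monotone CW scalar Duhem operators requires the NI property. Together with stability for constant gains, this property is also sufficient. A slope bound relaxes the requirement. For operators with an internal state, \eqref{cert} characterizes the robustly absolutely stable plants, and the relaxation can be far larger than the frequency criterion \eqref{BY} indicates.

Some questions are not settled here. We have not shown that the periodic solutions attract nearby ones. Theorem \ref{thmA} and Theorem \ref{thmC}(b) use operators with an internal state, so for scalar operators we only know that the margin of $G_\delta$ is finite and at least $c_1\delta^{-5/2}$. The exact condition for scalar operators with an increasing anhysteresis function also remains open.

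\begin{thebibliography}{99}
\bibitem{OJ} R. Ouyang and B. Jayawardhana, ``Stability analysis and controller design for a linear system with Duhem hysteresis nonlinearity,'' arXiv:1206.3065, 2012. See also ``Absolute stability analysis of linear systems with Duhem hysteresis operator,'' \emph{Automatica}, vol. 50, pp. 1860--1866, 2014.
\bibitem{Angeli} D. Angeli, ``Systems with counterclockwise input-output dynamics,'' \emph{IEEE Trans. Automat. Control}, vol. 51, pp. 1130--1143, 2006.
\bibitem{JOA} B. Jayawardhana, R. Ouyang and V. Andrieu, ``Stability of systems with the Duhem hysteresis operator: The dissipativity approach,'' \emph{Automatica}, vol. 48, 2012.
\bibitem{OAJ} R. Ouyang, V. Andrieu and B. Jayawardhana, ``On the characterization of the Duhem hysteresis operator with clockwise input-output dynamics,'' arXiv:1201.2035, 2012.
\bibitem{PL} I. R. Petersen and A. Lanzon, ``Feedback control of negative-imaginary systems,'' \emph{IEEE Control Syst. Mag.}, vol. 30, 2010.
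\bibitem{Yak} V. A. Yakubovich, ``The method of matrix inequalities in the theory of stability of nonlinear controlled systems. III. Absolute stability of systems with hysteresis nonlinearities,'' \emph{Avtomat. i Telemekh.}, vol. 26, pp. 753--763, 1965.
\bibitem{BY} N. E. Barabanov and V. A. Yakubovich, ``Absolute stability of control systems having one hysteresis-like nonlinearity,'' \emph{Avtomat. i Telemekh.}, no. 12, pp. 5--12, 1979.
\bibitem{PHH} T. Par\'e, A. Hassibi and J. How, ``A KYP lemma and invariance principle for systems with multiple hysteresis non-linearities,'' \emph{Int. J. Control}, vol. 74, pp. 1140--1157, 2001.
\bibitem{Rud} M. Ruderman, ``On stability of linear dynamic systems with hysteresis feedback,'' arXiv:2002.03423, 2020.
\bibitem{MM} M. Milehins and D. B. Marghitu, ``Asymptotic behavior of an unforced Duhem-type hysteretic oscillator,'' arXiv:2601.01951, 2026.
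\bibitem{CH} J. E. Colgate and N. Hogan, ``Robust control of dynamically interacting systems,'' \emph{Int. J. Control}, vol. 48, 1988.
\bibitem{KS} S. Z. Khong and A. van der Schaft, ``On the converse of the passivity and small-gain theorems for input-output maps,'' \emph{Automatica}, vol. 97, 2018.
\bibitem{KZL} S. Z. Khong, D. Zhao and A. Lanzon, ``Converse negative imaginary theorems,'' \emph{Automatica}, 2024.
\bibitem{ZS} G. Zames and N. A. Shneydor, ``Dither in nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 21, 1976.
\bibitem{MP} A. P. Molchanov and Ye. S. Pyatnitskiy, ``Criteria of asymptotic stability of differential and difference inclusions encountered in control theory,'' \emph{Systems Control Lett.}, vol. 13, 1989.
\bibitem{Wil} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Rational Mech. Anal.}, vol. 45, 1972.
\bibitem{MT} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Systems Estim. Control}, vol. 3, 1993.
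\bibitem{Mul} S. M\"uller, ``Singular perturbations as a selection criterion for periodic minimizing sequences,'' \emph{Calc. Var. Partial Differential Equations}, vol. 1, 1993.
\bibitem{KSch} A. Kharitenko and C. W. Scherer, ``On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities,'' arXiv:2210.14992, 2022.
\bibitem{Kha} A. Kharitenko, ``Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails,'' arXiv:2607.23599, 2026.
\bibitem{OB} J. Oh and D. S. Bernstein, ``Semilinear Duhem model for rate-independent and rate-dependent hysteresis,'' \emph{IEEE Trans. Automat. Control}, vol. 50, pp. 631--645, 2005.
\bibitem{Rez} B. Reznick, ``Uniform denominators in Hilbert's seventeenth problem,'' \emph{Math. Z.}, vol. 220, 1995.
\bibitem{Bis} A. Bisoffi, M. Da Lio, A. R. Teel and L. Zaccarian, ``Global asymptotic stability of a PID control system with Coulomb friction,'' \emph{IEEE Trans. Automat. Control}, vol. 63, 2018.
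\end{thebibliography}

\end{document}
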